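# DOA and power estimation from one Gaussian virtual vector: a nearly lossless reduction for K uncorrelated Gaussian sources with K polylog(L) snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance-based sparse methods for direction-of-arrival (DOA) and power estimation replace the $T$ snapshots of an $L$-sensor uniform linear array by one virtual vector of length $2L-1$. They then treat its error as Gaussian with known covariance. This paper determines, up to logarithmic factors, how many snapshots are needed for such a vector to exist with negligible loss of information. We assume independent snapshots of at most $K$ uncorrelated Gaussian sources in white Gaussian noise, with the bound $K<L$ known. If $T/(K\log^6L)\to\infty$, an explicit randomized encoder produces a virtual vector and a short list of side information. Up to a vanishing total variation error, the vector is Gaussian given the side information, is centered at the true correlation lags, and has a known covariance within a factor $1+o(1)$ of the Cramér–Rao bound. From this output a decoder regenerates $(1-o(1))T$ snapshots, again with vanishing error. The guarantees are uniform over directions, powers and noise level, and $T$ may be far smaller than $L$. Conversely, every encoder with these properties needs $T\ge\max\{K/2,\ c\log L\}$.

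**Keywords:** Direction-of-arrival and power estimation; Virtual single measurement vector; Toeplitz covariance; Comparison of experiments; Snapshot complexity

## 1. Introduction

Radar, sonar and communication receivers infer the directions and powers of a few emitters from repeated measurements at a sensor array [2]. Large arrays often have many more sensors than usable snapshots. The sample covariance matrix is then singular, and analyses that fix the array size do not apply.

Sparse reconstruction treats this task as a multiple measurement vector (MMV) problem [3,4]. Tian, Sun and Zhao [1] proposed converting it to a virtual single measurement vector (VSMV) problem. They average the diagonals of the sample covariance, model the error of the resulting vector by its limiting normal law [5], and minimize a surrogate of the $\ell_0$-norm under a chi-square constraint. This program has two premises. One short vector should retain the information in the snapshots, and it should behave like a single linear measurement in known Gaussian noise. If both hold, the theory of sparse regression in Gaussian noise applies to the array at no statistical cost.

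Several lines of work bear on these premises. Eldar et al. [6] estimate a Toeplitz covariance from few snapshots, with error measured against the norm of the whole matrix. Such a bound need not preserve a weak source next to a strong one. Equivalence for all inference tasks at once is the subject of Le Cam's theory [7,8]. Golubev, Nussbaum and Zhou [9] proved such an equivalence between a stationary Gaussian series and a white noise model, for smooth spectral densities bounded above and below. Point sources lie outside that class. The closest algorithmic results are the reductions between spiked covariance and additive Gaussian models of Brennan and Bresler [10] and Bresler and Harbuzova [11]. The equivalences in [11] concern one sparse spike, with at least as many samples as dimensions.

In this paper we show that, for uncorrelated Gaussian sources in white noise, both premises can be met once the number of snapshots exceeds the number of *sources* by a polylogarithmic factor. No separation, minimum power or bound on the dynamic range is required. Our vector has the same mean as the sum-average vector of [1], but it is built differently and comes with side information that specifies its covariance. We also prove that the snapshot requirement is optimal up to logarithmic factors.

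Section 2 gives the model and formulates the problem. Section 3 presents the theorems, the construction and its consequences. Section 4 concludes, and the appendices contain the proofs.

## 2. Background

### 2.1. Signal model

A half-wavelength uniform linear array has steering vector $a(w)=[1,w,\dots,w^{L-1}]^{\mathrm T}$, where $w=e^{i\pi\sin\theta}$. We observe $T$ independent circular complex Gaussian snapshots with zero mean and covariance

$$R=X+\sigma^2I,\qquad X=\sum_{k=1}^KP_k\,a(w_k)a(w_k)^*. \tag{1}$$

Here $1\le K<L$, $P_k\ge0$ and $\sigma>0$. We call such an $R$ a *scene*, and write $\mathcal R_K$ for the set of scenes. Directions need not lie on a grid.

The symbols $(\cdot)^*$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the conjugate transpose, the Euclidean or operator norm, and the Frobenius norm. Matrix spaces carry the real inner product $\operatorname{Re}\operatorname{tr}(A^*B)$. Distances between probability laws are in total variation.

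### 2.2. DOA and power estimation as a single measurement vector problem

Let $\mathcal T$ be the space of $L\times L$ Hermitian Toeplitz matrices. Write $R=\sum_jr_jB_j$, where $B_1,\dots,B_{2L-1}$ is the basis of $\mathcal T$ for which $r$ lists the real and imaginary parts of the lags. Then

$$r=\sum_kP_k\,b(\theta_k)+\sigma^2e, \tag{2}$$

with known virtual steering vectors $b(\theta)$ and a known vector $e$. This is the real form of Eq. (27) of [1]. For $M\succ0$ define

$$J(M)_{jk}=\operatorname{tr}(M^{-1}B_jM^{-1}B_k).$$

The Fisher information of the snapshots about $r$ is $TJ(R)$. An ideal virtual measurement would therefore be

$$z\sim\mathcal N(r,D),\qquad D\text{ known},\qquad D\approx J(R)^{-1}/T. \tag{3}$$

We ask when snapshots can be converted into (3), and back, without knowing $R$.

### 2.3. Limits of the existing approximations

The normal approximation in [1,5] fixes $L$ and $R$ and lets $T$ grow. For a full real Wishart matrix, normal approximation in total variation requires $T\gg L^3$ [12]. Approximate normality also says nothing about how much information an estimator retains. For example, the error of MUSIC applied to averaged lags need not vanish as the noise power tends to zero [13].

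## 3. Reduction to a Gaussian virtual vector

### 3.1. Main results

Put

$$\ell=\lceil\log(LT)\rceil,\qquad \delta=\left(K\ell^6/T\right)^{1/4}. \tag{4}$$

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose $\eta:=C_0\delta\le1/2$. Then there are a randomized encoder and a randomized decoder, depending only on $(K,L,T)$, such that the following hold for every $R\in\mathcal R_K$.*

*(a) The encoder maps the snapshots to a pair $(\Theta,z)$ with $z\in\mathbb R^{2L-1}$. The side information $\Theta$ is computed from at most $\eta T$ snapshots, consists of $O(\min\{L,K\ell^2\})$ real numbers, and determines a matrix $D\succ0$.*

*(b) The law of $(\Theta,z)$ is within $\eta$ of an ideal law under which*

$$z\mid\Theta\sim\mathcal N(r,D),\qquad \frac{1-\eta}{T}J(R)^{-1}\preceq D\preceq\frac{1+\eta}{T}J(R)^{-1}. \tag{5}$$

*(c) Given either the actual pair or the ideal pair, the decoder returns $\lfloor(1-\eta)T\rfloor$ vectors whose joint law is within $\eta$ of that of independent $\mathcal{CN}(0,R)$ snapshots.*

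**Proof.** See Appendices A and B.

**Theorem 2.** *Let $T_e>0$ and $\varepsilon<1$. Suppose a randomized map sends $T$ snapshots to a pair $(D,z)$. Suppose that, for every $R\in\mathcal R_K$, its output is within $\varepsilon$ of a law under which $z\mid D\sim\mathcal N(r,D)$ and $D\preceq J(R)^{-1}/T_e$. Then:*

*(a) $T\ge K/2$.*

*(b) If $T_e\ge T/2$ and $\varepsilon\le1/4$, then $T\ge c\log L$ for an absolute constant $c>0$.*

**Proof.** See Appendix C.

Three remarks help to interpret these results.

(i) Since $K<L$, the condition $T/(K\log^6L)\to\infty$ implies $\eta\to0$. For a fixed number of sources, polylogarithmically many snapshots suffice.

(ii) Any procedure that uses $\lfloor(1-\eta)T\rfloor$ snapshots, including maximum likelihood, can be reproduced from $(\Theta,z)$. Conversely, any procedure for model (5) can be run on the snapshots. In each direction, all error probabilities change by at most $\eta$.

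(iii) The bounds on $D$ are multiplicative in every direction. With $D$ held fixed, model (5) therefore has the Fisher information of the snapshots for directions, powers and noise level, up to a factor $1\pm2\eta$. This includes very weak and very close sources.

### 3.2. Construction of the pilot

We first whiten the data by a pilot estimate $M$. The whitened covariance is $I+H$ with $H$ small, but terms quadratic in $H$ cannot simply be dropped when $T$ is close to $K$. The next proposition confines the troublesome part of $H$ to a known subspace whose dimension is much smaller than $T$.

Let $n_0=\lceil\delta T\rceil$ and $t=\sqrt{\ell/n_0}$. Below, $C$ and $c$ denote positive absolute constants that may change from line to line.

**Proposition 1.** *Assume the hypotheses of Theorem 1. From $4n_0$ snapshots one can compute an orthogonal projector $\Pi$ of rank $p\le CK\ell^2$ and a matrix*

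$$M=\Pi M\Pi+\hat\sigma^2Q\succ0,\qquad Q=I-\Pi,$$

*both specified by $O(p)$ numbers. Except with probability $C/T$, we have $M\succeq\hat\sigma^2I/4$, and the matrices $H=M^{-1/2}RM^{-1/2}-I$ and $G=\Pi H\Pi$ satisfy*

$$\|H\|_F\le\rho:=C\sqrt K\,\ell\,t,\qquad \|H-G\|\le Ct. \tag{6}$$

**Proof.** See Appendix A.

The second bound in (6) has no factor $\sqrt K$, which is what makes the threshold nearly linear in $K$. By (4),

$$\rho\le C\delta^{3/2}/\ell,\qquad T\rho^2t^2\le C\delta^2. \tag{7}$$

We let $\Theta$ describe $(\Pi,M)$, and define

$$\mathcal V=M^{-1/2}\mathcal TM^{-1/2},\qquad \mathcal H=\{E=E^*:E=\Pi E\Pi\},\qquad \mathcal U=\mathcal V+\mathcal H.$$

Since $M-\hat\sigma^2I\in\mathcal H$, we have $I\in\mathcal U$. As $I+H\in\mathcal V$, also $H\in\mathcal U$.

### 3.3. The algorithm

**Table 1.** Encoder and decoder.

| Stage | Operation |
|---|---|
| Pilot 1 | Fit a stable shift matrix to a few snapshots. Its characteristic polynomial suppresses arbitrarily strong sources. |
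| Pilot 2 | Scan $64L$ beams that contain this polynomial as a factor. Form $\Pi$ from the flagged beams. |
| Pilot 3 | Estimate $\Pi R\Pi$ by weighted least squares, and the noise power from the remaining coordinates. |
| Encoder 1 | Whiten the other snapshots and split them into a random path. Regress each increment on the current sum, within $\mathcal U$, and average. |
| Encoder 2 | Remove the nonlinear term in $\mathcal H$. Project onto $\mathcal V$ to obtain $z$. |
| Decoder | Apply a nonlinear correction in $\mathcal H$, and use the result to drive a linear recursion. |

Several ingredients come from earlier work. Localization by a pilot, and measuring loss in observations, go back to Le Cam [7,8]. Pilot 1 combines the shift invariance of ESPRIT [14] with the stability constraint of Lacy and Bernstein [15]. Splitting Gaussian observations is the cloning operation used in [10,11]. The random path is a discrete form of the Föllmer process, which is used for normal approximation in [16].

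### 3.4. Parameter selection and power estimation

**Corollary 1.** *Under the ideal law in Theorem 1, the following hold.*

*(a) The statistic $\|D^{-1/2}(z-r)\|^2$ has exactly the $\chi^2(2L-1)$ distribution. Among scenes whose residual is at most its $(1-\alpha)$-quantile, a sparsest one has no more sources than the true scene, with probability at least $1-\alpha$.*

*(b) Suppose the true, distinct $w_k$ are given. Conditionally on $\Theta$, generalized least squares in (2) gives Gaussian, unbiased estimates of $(P_1,\dots,P_K,\sigma^2)$. Their covariance is at most $1+\eta$ times the $T$-snapshot Cramér–Rao bound with known directions.*

*For the actual encoder, the corresponding laws differ by at most $\eta$.*

**Proof.** The distribution in (a) follows from (5), so the true scene is feasible with probability $1-\alpha$. For (b), the matrix $F=[b(\theta_1),\dots,b(\theta_K),e]$ has independent columns because $K<L$. The estimate has covariance $(F^{\mathrm T}D^{-1}F)^{-1}\preceq(1+\eta)(TF^{\mathrm T}J(R)F)^{-1}$. ∎

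### 3.5. Discussions

#### 3.5.1. Number of required snapshots

For a fixed small loss, the required number of snapshots lies between $c(K+\log L)$ and $CK\log^6L$. The exact logarithmic factor remains open. We have not optimized constants or exponents, and Theorem 1 gives no guarantee at the small sizes simulated in [1].

#### 3.5.2. Computational complexity

The encoder solves at most one semidefinite program, with matrix variables of order $O(K+\ell)$, to within a factor of two. Apart from this, both maps use polynomially many standard matrix operations and Gaussian draws. The reduction does not solve the subsequent $\ell_0$ problem.

#### 3.5.3. Coherent and non-Gaussian sources

Correlated sources generally make $R$ non-Toeplitz, and they are not covered. The proofs also use Gaussianity of the source waveforms.

## 4. Conclusion

For at most $K$ uncorrelated Gaussian sources in white noise on a uniform linear array, the MMV problem is nearly equivalent to one Gaussian measurement of the lag vector, with short side information, once $T\gg K\log^6L$. The equivalence is constructive and uniform over scenes, and it loses a vanishing fraction of the snapshots. A Gaussian virtual vector with these uniform guarantees cannot be obtained from fewer than order $K+\log L$ snapshots.

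## Appendix A. Proof of Proposition 1

Taking $C_0$ large makes $\delta$ as small as needed. A *standard matrix* has independent $\mathcal{CN}(0,1)$ entries and is denoted by $N$, possibly with indices. "With high probability" (w.h.p.) means except with probability $(LT)^{-3}$. Appendices A and B use $O(L+T)$ such events, so all of them hold except with probability $C/T\le C\delta$.

We use two standard Gaussian estimates, which follow from Bernstein's inequality and a net argument [17].

- **(F1)** For $a\le b$, the singular values of an $a\times b$ standard matrix are w.h.p. within $C\sqrt{a+\ell}$ of $\sqrt b$.
- **(F2)** Let $S$ be the sample covariance of $n\ge\ell$ snapshots with covariance $\Sigma$. For fixed Hermitian $E$, w.h.p. $|\operatorname{tr}E(S-\Sigma)|\le C\sqrt{\ell/n}\,\|\Sigma^{1/2}E\Sigma^{1/2}\|_F$.

A *filter* is a polynomial $f$ of degree below $L$, identified with its coefficient vector. Its output is $f^{\mathrm T}y$, and its signal power is $X[f]=\sum_kP_k|f(w_k)|^2$.

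For a monic polynomial $h$ of degree below $L$, let $\Pi_h$ project onto the vectors annihilated by all filters divisible by $h$. Put $Q_h=I-\Pi_h$. Then $\Pi_h$ has rank $\deg h$, and

$$\|Q_ha(w)\|=\max\{|f(w)|:\ h\mid f,\ \|f\|\le1\}. \tag{8}$$

Fix a large absolute constant $C_1$. If $L<C_1K\ell^2$, take $\Pi=I$ and $\hat\sigma=0$, and use only the estimate of $\Pi R\Pi$ in A.3. Otherwise proceed as follows.

### A.1. Removing the dynamic range

Take $n=\lceil C(K+\ell)\rceil\le n_0$ snapshots and write them as $Y=AS+\sigma N$. The columns of $A$ are $\sqrt{P_k}\,a(w_k)$, and $S$ is a $K\times n$ standard matrix. W.h.p.,

$$nI/2\preceq SS^*\preceq2nI,\qquad \|N\|_F^2\le2Ln.$$

Let $Y_\uparrow$ and $Y_\downarrow$ omit the last and first row of $Y$, respectively. Solve, to within a factor of two,

$$\min_{\Gamma,\Psi}\ \|Y_\downarrow\Gamma-Y_\uparrow\Psi\|_F\quad\text{s.t.}\quad I\preceq\Gamma\preceq4I,\quad\begin{bmatrix}\Gamma&\Psi\\\Psi^*&\Gamma\end{bmatrix}\succeq0. \tag{9}$$

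Put $\Phi=\Psi\Gamma^{-1}$. The last constraint says $\Phi\Gamma\Phi^*\preceq\Gamma$, so $\|\Phi^j\|\le2$ for all $j\ge0$.

With $S^+=S^*(SS^*)^{-1}$, a feasible point is given by

$$\Phi_0=S^+\operatorname{diag}(w_k)S,\qquad \Gamma_0=2nS^+(S^+)^*+I-S^+S,\qquad \Psi_0=\Phi_0\Gamma_0.$$

Indeed, $\Phi_0\Gamma_0\Phi_0^*=2nS^+(S^+)^*$. At this point the signal cancels in the objective. Hence the computed solution satisfies $\|Y_\downarrow-Y_\uparrow\Phi\|_F\le C\sigma\|N\|_F$.

Let $y_0$ be the first row of $Y$, and let $\tilde Y$ have rows $y_0\Phi^j$, $0\le j<L$. Summing the one-step errors gives $\|Y-\tilde Y\|_F\le CL\sigma\|N\|_F$.

Let $h_0$ be the characteristic polynomial of $\Phi$. If $h_0\mid f$, then $f^{\mathrm T}\tilde Y=y_0f(\Phi)=0$. Since $\|f^{\mathrm T}AS\|^2\ge nX[f]/2$, we obtain

$$X[f]\le CL^3\sigma^2\|f\|^2\qquad\text{whenever }h_0\mid f. \tag{10}$$

### A.2. Finding the subspace

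Divide the unit circle into $64L$ equal cells with centers $\zeta$. Every point is within angular distance $1/(16L)$ of its center. Let $\mu_\zeta$ be the total source power in that cell.

Put $L'=\lceil L/2\rceil$. Let $g_\zeta$ maximize $|g(\zeta)|$ among unit-norm multiples of $h_0$ of degree below $L'$. The length-$L'$ steering vectors at the centers form a tight frame with constant $64L$. Thus (8), in dimension $L'$, gives

$$\sum_\zeta\big(L'-|g_\zeta(\zeta)|^2\big)=64Ln,$$

with nonnegative summands. Call $\zeta$ *blind* if $|g_\zeta(\zeta)|^2<L'/2$. At most $256n$ centers are blind.

For every other center take a Dolph–Chebyshev window $d_\zeta$ of degree $\lfloor L/2\rfloor$ [18]. It satisfies $|d_\zeta|\le|d_\zeta(\zeta)|=1$ on the circle, and $|d_\zeta|\le(LT)^{-2}$ at angular distance at least $C\ell/L$ from $\zeta$.

Set $f_\zeta=g_\zeta d_\zeta$. Then $|f_\zeta(\zeta)|\ge\sqrt L/2$ and $1/2\le\|f_\zeta\|\le1$. Since $|f_\zeta'|\le L^{3/2}$ on the circle, we have $|f_\zeta|\ge\sqrt L/4$ throughout the cell. Therefore

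$$e_\zeta:=X[f_\zeta]/\|f_\zeta\|^2\ge L\mu_\zeta/16. \tag{11}$$

Call a non-blind center *quiet* if no source lies in the main lobe of its window. By (10), a quiet center has $e_\zeta\le C(LT)^{-4}L^3\sigma^2\le t\sigma^2$. At most $CK\ell$ centers are not quiet, so quiet centers exist.

Use $n_0$ new snapshots to measure the output power of each $f_\zeta/\|f_\zeta\|$. By (F2), each measurement is $(\sigma^2+e_\zeta)(1+O(t))$. Their minimum is therefore $\sigma^2(1+O(t))$. Flag the blind centers, and those whose measurement exceeds $1+C't$ times this minimum. For a large enough absolute $C'$, no quiet center is flagged. By (11), every unflagged cell has $\mu_\zeta\le Ct\sigma^2/L$.

Write $X=X_1+X_2$, where $X_1$ collects the sources in flagged cells. On each cell, the maximum of $|f|^2$ is at most its average plus the integral of $2|ff'|$. Summing gives the large sieve bound $\sum_\zeta\max_{\rm cell}|f|^2\le CL\|f\|^2$. Hence

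$$\|X_2\|\le Ct\sigma^2,\qquad \operatorname{rank}X_2\le K. \tag{12}$$

Define

$$h(w)=h_0(w)\prod_{\zeta\text{ flagged}}(w-\zeta)^\ell,\qquad \Pi=\Pi_h.$$

Then $p=\deg h\le CK\ell^2\le L/2$, by the choice of $C_1$.

If a filter vanishes at $\zeta$, division by $w-\zeta$ increases its norm by a factor of at most $L$. This is because the new coefficients are partial sums of the old ones with unimodular weights. For $h\mid f$ and flagged $\zeta$, the quotient $f/(w-\zeta)^\ell$ is still divisible by $h_0$. Thus (8) gives

$$\|Qa(w)\|\le16^{-\ell}\|Q_{h_0}a(w)\|$$

for every $w$ in a flagged cell. This bound is relative, so it applies however strong the source is. Together with (10), it yields

$$\operatorname{tr}(QX_1Q)\le16^{-2\ell}CL^4\sigma^2\le\sigma^2/T^2. \tag{13}$$

### A.3. Estimating the covariance

We claim that $\dim(\Pi\mathcal T\Pi)\le6p$. This is clear if $\Pi=I$.

Otherwise, let $F$ be the $L\times p$ matrix whose row $j$ holds the coefficients of $w^j\bmod h$. Its columns span the range of $\Pi$, and $F_\downarrow=F_\uparrow Z$ for a companion matrix $Z$. Require $B\in\mathcal T$ to have zero diagonal, and require $F^*$ to annihilate its first and last columns. These are at most $4p+1$ real conditions.

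Under these conditions, $\Gamma=F^*BF$ is unchanged when either the first or the last row of $F$ is set to zero. The leading and trailing principal blocks of $B$ of order $L-1$ coincide, so $\Gamma=Z^*\Gamma Z$. In a cyclic basis for $Z$, the form $\Gamma$ is therefore Hermitian Toeplitz, and has at most $2p-1$ real parameters. This proves the claim.

Take two new sample covariances $S_1,S_2$, each from $n_0$ snapshots, and compress them to the range of $\Pi$. By (F1), the compressed $S_1$ lies between $\Pi R\Pi/2$ and $2\Pi R\Pi$. Whiten by it, project the compressed $S_2$ orthogonally onto the whitened space $\Pi\mathcal T\Pi$, and undo the whitening. This defines $\Pi M\Pi$.

By (F2), each of the at most $6p$ orthonormal coordinates of the whitened error is $O(t)$. Since $t\sqrt p$ is small, $\Pi M\Pi$ is positive definite on the range of $\Pi$, and

$$\|G\|_F\le Ct\sqrt p.$$

If $Q\ne0$, put $\hat\sigma^2=\operatorname{tr}(QS_2)/(L-p)$, using the uncompressed $S_2$. By (12), (13) and (F2),

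$$|\hat\sigma^2/\sigma^2-1|\le Ct\,(K/L+L^{-1/2})\le Ct\sqrt{K/L}. \tag{14}$$

The remaining blocks of $H$ are

$$QHQ=(\sigma^2/\hat\sigma^2-1)Q+QXQ/\hat\sigma^2,\qquad QH\Pi=QX\Pi M^{-1/2}/\hat\sigma.$$

Since $\Pi R\Pi\preceq2\Pi M\Pi$, we have $\|\Pi M^{-1/2}\|\le C/\sigma$ and $\|X_1^{1/2}\Pi M^{-1/2}\|\le C$. By (13), the terms involving $X_1$ have Frobenius norm $O(1/T)$. By (12) and (14), the other terms have operator norm $O(t)$ and Frobenius norm $O(t\sqrt K)$. This proves (6), and then $M\succeq R/2\succeq\hat\sigma^2I/4$.

The pair $(\Pi,M)$ is specified by $h$, $\hat\sigma$ and at most $6p$ coordinates. If the degree bound or positive definiteness fails, the algorithm returns a fixed default. ∎

## Appendix B. Proof of Theorem 1

Condition on a value of $\Theta$ for which the conclusions of Proposition 1 hold. For a matrix space $\mathcal S$, let $W_{\mathcal S}$ denote its standard real Gaussian element. An *observation of $E\in\mathcal U$ with precision $n$* is $E+W_{\mathcal U}/\sqrt n$. We use two operations.

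**Splitting.** An observation with precision $n$ can be turned into independent observations with precisions $n_j$, provided $\sum_jn_j\le n$. Indeed, the conditional law of such observations given their precision-weighted mean does not depend on $E$.

**Completing the noise.** Suppose that, given the past, an error is centered Gaussian with a known covariance bounded by a prescribed deterministic one. Adding fresh Gaussian noise makes the two covariances equal. The total error is then independent of the past.

If the bound fails, the algorithm returns a default. For the analysis, use an ideal run in which a failed step is replaced by a fresh draw from the prescribed law. The two runs agree until the first failure, so their distance is at most the failure probability in the ideal run.

### B.1. Regression with fewer snapshots than sensors

**Lemma 1.** *Let $U$ have $n\in[T/2,T]$ independent $\mathcal{CN}(0,\Sigma)$ columns, with $\|\Sigma-I\|\le\delta$. W.h.p., simultaneously for all $E\in\mathcal U$,*

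$$(1-C\delta)n\|E\|_F^2\le\|EU\|_F^2\le(1+C\delta)n\|E\|_F^2.$$

**Proof.** For a space of Hermitian matrices with orthonormal basis $(E_j)$, put $v=\|\sum_jE_j^2\|$. This number does not depend on the basis, is at most the dimension, and is subadditive over orthogonal sums. We have $v(\mathcal H)=p$. The basis of normalized diagonals gives

$$v(\mathcal T)\le\frac1L+2\sum_{k=1}^{L-1}\frac1{L-k}\le C\ell.$$

We first show that $v(\mathcal U)\le CK\ell^3$. This is immediate if $Q=0$. Otherwise put $\Omega=\hat\sigma M^{-1/2}$ and $\mathcal L(B)=\Omega(QB+\Pi BQ)\Omega$. Then $\|\Omega\|\le2$, $\Omega Q=Q$, and $\mathcal U=\mathcal H\oplus\mathcal L(\mathcal T)$ orthogonally.

The quadratic form $\|B\Pi\|_F^2$ on $\mathcal T$ has trace at most $Cp\ell$. It is therefore at most $\|B\|_F^2/4$ on a subspace $\mathcal T_0$ of codimension at most $Cp\ell$. On that subspace,

$$\|\mathcal L(B)\|_F^2\ge\|QBQ\|_F^2\ge\|B\|_F^2-2\|B\Pi\|_F^2\ge\|B\|_F^2/2.$$

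By the singular value decomposition, $\mathcal L(\mathcal T_0)$ has an orthonormal basis $c_j\mathcal L(E_j)$, with orthonormal $E_j\in\mathcal T_0$ and $c_j^2\le2$. The formula for $\mathcal L$ now gives $v(\mathcal L(\mathcal T_0))\le Cv(\mathcal T)$. Hence $v(\mathcal U)\le p+Cp\ell+C\ell\le CK\ell^3$.

For one column $u$, consider the real linear map $\mathcal A:E\mapsto Eu$. It is Gaussian, the eigenvalues of $\mathbb E\mathcal A^{\mathrm T}\mathcal A$ lie in $[1-\delta,1+\delta]$, and $\|\mathbb E\mathcal A\mathcal A^{\mathrm T}\|\le v(\mathcal U)$. The Gaussian series inequality [19, Theorem 1.5] gives

$$\Pr(\|\mathcal A\|\ge x)\le(L^2+2L)\exp\!\big(-x^2/(CK\ell^3)\big).$$

Discard each summand $\mathcal A^{\mathrm T}\mathcal A$ whose norm exceeds $CK\ell^4$. For large $C$, w.h.p. none is discarded, and each mean changes by at most $\delta$. By the matrix Chernoff inequality [19, Theorem 1.1], the extreme eigenvalues of the truncated sum stay within factors $1\pm\delta$ of those of its mean, except with probability $2L^2\exp(-c\delta^2n/(K\ell^4))$. By (4), this proves the lemma. ∎

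### B.2. Changing the mean of a Gaussian observation

Call $\varphi$ *admissible* if it has real Taylor coefficients, is analytic on $|x|\le c$, and satisfies $|\varphi(x)-x|\le C|x|^2$ there. Its local inverse is admissible with other absolute constants. Define

$$H_\varphi=H-G+\varphi(G)\in\mathcal U.$$

For $k\ge2$, telescoping gives $\|H^k-G^k\|_F\le k\rho^{k-1}\|H-G\|$. Summing the Taylor series yields

$$\|\varphi(H)-H_\varphi\|_F\le C\rho t. \tag{15}$$

**Lemma 2.** *Let $\varphi$ be admissible and $T/2\le n\le T$. An observation of $H$ with precision $n$ can be converted to one of $H_\varphi$ with precision $(1-C\delta)n$, with error $C/T$. The same holds with $H$ and $H_\varphi$ interchanged.*

**Proof.** The two means differ only in $\mathcal H$, and on its orthogonal complement we just add noise. It therefore suffices to convert an observation of a Hermitian $p\times p$ matrix $A$, with $\|A\|\le2\rho$, into one of $\varphi(A)$. The converse uses $\varphi^{-1}$.

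Put $\kappa=\delta/\ell$ and $A'=A/\kappa$. By (7), $\|A'\|\le1/2$. Write $\varphi(\kappa x)-\kappa x=C_2\kappa^2g(x)$, where $|g|\le1$ on the unit disc. Its Taylor coefficients satisfy $|g_k|\le1$.

Let $d=\lceil C\ell\rceil$. Set aside an observation with precision $(1-\delta)n$, and split the rest into $2d$ equal parts. After rescaling and adding independent anti-Hermitian noise, these become independent copies of

$$A'+\tau N,\qquad \tau=\frac2\kappa\sqrt{\frac d{\delta n}}.$$

Let $\beta=C\sqrt K\ell$, which w.h.p. bounds the norm of a $p\times p$ standard matrix. Set $s=8\sqrt d\,\tau$. By (4), $b_0:=2s\beta\le C\sqrt\delta\le1$. In particular, $\tau\beta\le1/4$.

*A noisy Horner scheme.* Let $F_0,\dots,F_d$ be known $p\times p$ matrices of norm at most $b$. Starting from $Y_d=F_d$, we generate

$$Y_k=A'Y_{k+1}+F_k+4b\tau N_k,\qquad k=d-1,\dots,0.$$

Each step multiplies a fresh copy by $Y_{k+1}$ and completes the noise. This is possible if $\|Y_{k+1}\|\le4b$. That bound holds by induction when all $\|N_k\|\le\beta$.

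The output is $\sum_kA'^kF_k$ plus independent Gaussian noise. The noise has independent columns with covariance $16b^2\tau^2\omega(A')$, where $\omega(x)=\sum_{k<d}x^{2k}$.

*Cancelling the unknown covariance.* Define

$$\alpha=\frac{1+b_0^2}{4d},\qquad q(x)=\sqrt{1-\alpha\omega(x)}.$$

Since $|\alpha\omega|\le1/2$ on the unit disc, $q$ has real Taylor coefficients with $|q_k|\le2$.

Run the scheme twice. First take $F_k=g_kI$ and $b=1$. Then take $F_k=sq_kN'$ and $b=b_0$, using one new standard matrix $N'$. In the ideal run, the sum of the outputs has independent Gaussian columns. Its mean is $g_{\le d}(A')$ and its column covariance is

$$s^2\big(q_{\le d}(A')^2+\alpha\omega(A')\big),$$

where the subscript denotes Taylor truncation.

The mean is within $2^{-d}$ of $g(A')$, and the covariance is within $Cs^22^{-d}$ of $s^2I$, in operator norm. By the Gaussian relative entropy formula and Pinsker's inequality, the sum is within $C2^{-d}(p+\sqrt p/s)\le1/T$ of $g(A')+sN$.

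Multiply the sum by $C_2\kappa^2$, take its Hermitian part, and add the observation set aside. The mean becomes $\varphi(A)$. Since $\kappa^4s^2\le C\delta/n$, the noise is isotropic with variance at most $(1+C\delta)/n$. ∎

### B.3. The encoder

Let $Y$ hold the $n=T-4n_0$ remaining snapshots, multiplied by $M^{-1/2}$. Put $m=T$. Draw standard $L\times n$ matrices $N_1,\dots,N_m$, with average $\bar N$, and set

$$V_j=Y/\sqrt m+N_j-\bar N,\qquad U_j=V_1+\dots+V_j.$$

Corresponding columns of $V_j$ and $V_k$ have cross-covariance $H/m+\mathbf 1_{j=k}I$. Gaussian conditioning gives, for $0\le j<m$,

$$V_{j+1}=A_jU_j+(I+A_j)^{1/2}N_{j+1}',\qquad A_j=\frac{\varphi_j(H)}m,\qquad \varphi_j(x)=\frac x{1+jx/m}. \tag{16}$$

Here $N'_{j+1}$ is standard and independent of $V_1,\dots,V_j$. The columns of $U_j$ have covariance $j(I+jH/m)$.

Compare (16) with the process

$$V_{j+1}=\tilde A_jU_j+N'_{j+1},\qquad \tilde A_j=H_{\varphi_j}/m\in\mathcal U. \tag{17}$$

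By the chain rule, (15) and (7), the relative entropy of (16) with respect to (17) is

$$\sum_j\Big\{\mathbb E\|(A_j-\tilde A_j)U_j\|_F^2+n\big[\operatorname{tr}A_j-\log\det(I+A_j)\big]\Big\}\le Cn\rho^2t^2+\frac{Cn\rho^2}m\le C\delta^2.$$

We may therefore work under (17), at a cost of $C\delta$.

Apply Lemma 1 to each $U_j/\sqrt j$ under (16), and transfer the resulting event to (17). Except with probability $C\delta$,

$$\|EU_j\|_F^2\ge jn_1\|E\|_F^2\quad\text{for all }E\in\mathcal U,\ 1\le j<m,\qquad n_1=(1-C\delta)n.$$

Minimize $\|V_{j+1}-EU_j\|_F$ over $E\in\mathcal U$. Given the past, the minimizer is Gaussian with mean $\tilde A_j$ and known covariance at most $\mathrm{Id}/(2jn_1)$. Completing the noise gives independent observations of $\tilde A_j$ with precisions $2jn_1$.

Add these observations with weights $2j/(m-1)$. The result is an observation of $H_\varphi$ with precision $(m-1)n_1/m$, where

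$$\varphi=\sum_{j=1}^{m-1}\frac{2j}{m(m-1)}\varphi_j.$$

This convex combination is admissible. Lemma 2 now gives an observation of $H$ with a deterministic precision $T_1=(1-C\delta)T$.

Add $I$, project onto $\mathcal V$, and let $z$ be the coordinates in the basis $M^{-1/2}B_jM^{-1/2}$. This basis has Gram matrix $J(M)$. Thus, within $C\delta$,

$$z\mid\Theta\sim\mathcal N(r,D),\qquad D=J(M)^{-1}/T_1.$$

Since $\|H\|\le\rho$, we have $(1-\rho)^2J(R)\preceq J(M)\preceq(1+\rho)^2J(R)$. Define the ideal law by conditioning $\Theta$ on the conclusions of Proposition 1 and drawing $z$ exactly from $\mathcal N(r,D)$. This proves (a) and (b).

### B.4. The decoder

Start from the ideal pair. Form $\sum_jz_jM^{-1/2}B_jM^{-1/2}-I$, and add independent noise of variance $1/T_1$ on $\mathcal U\ominus\mathcal V$. This is an observation of $H$ with precision $T_1$.

Define

$$\psi(x)=\frac1m\sum_{j=0}^{m-1}\Big(1+\frac x{m-1}\Big)^{2j}-1.$$

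We have $\psi(0)=0$, $\psi'(0)=1$ and $|\psi|\le e^2+1$ on the unit disc. Hence $\psi$ and $\varphi=\psi^{-1}$ are admissible. Lemma 2 gives an observation of $A=H_\varphi$ with precision $T_2=(1-C\delta)T$. Split it into observations $Z_j$ with precisions $2jT_2/(m(m-1))$, for $1\le j<m$.

Let $n'=\lfloor(1-C_3\delta)T\rfloor$, and draw a standard $L\times n'$ matrix $U_1$. At step $j$, form $U_j+Z_jU_j/(m-1)$ and complete the noise to obtain

$$U_{j+1}=\Big(I+\frac A{m-1}\Big)U_j+N_{j+1}. \tag{18}$$

We check that completion is possible. In the ideal run, $U_j/\sqrt j$ has independent columns with covariance within $C\rho\le\delta$ of $I$. By Lemma 1, the real covariance of the noise introduced by $Z_j$ is w.h.p. at most

$$\frac{(1+C\delta)n'm}{2(m-1)T_2}\,\mathrm{Id}\preceq\frac12\,\mathrm{Id},$$

when $C_3$ is large enough. The right side is the real covariance of a standard matrix.

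By (18), the columns of $U_m/\sqrt m$ are independent with covariance $I+\psi(A)$. The Taylor series of $\psi$ and (15) give

$$\|\psi(A)-H\|_F\le C\|A-\varphi(H)\|_F\le C\rho t.$$

The relative entropy with respect to $n'$ snapshots of covariance $I+H$ is thus at most $CT\rho^2t^2\le C\delta^2$. Return $M^{1/2}U_m/\sqrt m$, discarding any surplus columns.

Using the actual pair in place of the ideal pair adds at most $C\delta$ to the error. Choosing $C_0$ large proves (c). ∎

## Appendix C. Proof of Theorem 2

Write $\hat R=\sum_jz_jB_j$, and call the Gaussian law in the hypothesis the ideal law.

### C.1. Proof of (a)

We let $\Delta\to0$. In this subsection, constants may depend on $K,L,T,T_e$ and $\varepsilon$. For $x\in\mathcal X=\prod_{k=1}^K[2k,2k+1]$, take the scene

$$w_k=e^{i\Delta x_k},\qquad P_k=1,\qquad \sigma=\Delta^{K+1}.$$

*An upper bound on the densities.* Orthonormalize the vectors $(l^j)_{l=0}^{L-1}$ in the order $j=0,\dots,L-1$. In this basis, coordinate $j$ of $a(w_k)$ is $O(\Delta^j)$. Hence $R\preceq C\Lambda^2$, where $\Lambda=\operatorname{diag}(\Delta^{\min(j,K+1)})$.

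The leading Vandermonde minor of the steering matrix gives

$$\det R\ge c\,\sigma^{2(L-K)}\Delta^{K(K-1)}=c\,\Delta^2\det\Lambda^2.$$

Thus the joint density $p_x$ of the snapshots satisfies

$$p_x\le C\Delta^{-2T}p_* \tag{19}$$

for one Gaussian density $p_*$ that does not depend on $x$.

*Estimating the directions from $z$.* Use the filters $f_j=((w-1)/(i\Delta))^j$, $0\le j\le K$, and write $B[f,g]=f^{\mathrm T}B\bar g$. Let $\Gamma(B)=(B[f_j,f_k])_{j,k<K}$. Uniformly on $\mathcal X$, $\Gamma(R)$ converges to the moment matrix of $K$ separated points. It is therefore bounded, and $\det\Gamma(R)\ge c$.

The filter

$$g=\prod_k\frac{w-w_k}{i\Delta}=f_K+\sum_{j<K}\gamma_j(x)f_j$$

annihilates every source. Hence $R[g,g]=\sigma^2\|g\|^2\le C\Delta^2$.

Under the ideal law,

$$\mathbb E\|R^{-1/2}(\hat R-R)R^{-1/2}\|_F^2\le(2L-1)/T_e.$$

By the Markov and Cauchy–Schwarz inequalities, except with probability $(1-\varepsilon)/4$ we have $\|\Gamma(\hat R)\|\le C$ and $|\hat R[g,f_k]|\le C\Delta$ for all $k<K$.

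Given $D$, the determinant of $\Gamma(\hat R)$ is a real polynomial $q$ of degree at most $K$ in $2L-1$ standard Gaussian variables. Its value at the origin is at least $c$. By equivalence of norms in finite dimension, its Gaussian $L^2$ norm is bounded below. The Carbery–Wright inequality [20] states that

$$\Pr(|q|\le u\|q\|_{L^2})\le CKu^{1/K}.$$

Hence $|\det\Gamma(\hat R)|\ge c'$, except with probability $(1-\varepsilon)/4$.

Define $\hat\gamma$ by the equations $\hat R[f_K+\sum_j\hat\gamma_jf_j,\ f_k]=0$ for $k<K$. Under the actual law, we conclude that

$$\Pr\nolimits_x\big(\|\hat\gamma-\gamma(x)\|\le C\Delta\big)\ge(1-\varepsilon)/2. \tag{20}$$

*Counting scenes.* The vector $\gamma(x)$ lists the lower coefficients of the monic polynomial with roots $(w_k-1)/(i\Delta)$. Evaluate the polynomial for $x'$ at the roots for $x$. Since roots with different indices are separated, this gives $\|\gamma(x)-\gamma(x')\|\ge c\|x-x'\|$.

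Thus $\mathcal X$ contains at least $c\Delta^{-K}$ points for which the events in (20) are disjoint. Summing their probabilities and using (19) gives $c\Delta^{-K}\le C\Delta^{-2T}$. Letting $\Delta\to0$ proves $K\le2T$. ∎

### C.2. Proof of (b)

We may assume that $L$ is large. Let $u_1,\dots,u_L$ be the normalized steering vectors at the $L$th roots of unity. Consider the one-source scenes

$$R_k=I+\lambda u_ku_k^*,\qquad \lambda=2\sqrt{(\log L)/T_e}.$$

Under the ideal law and given $D$, the statistic $u_j^*\hat Ru_j$ is Gaussian. Its mean is $u_j^*R_ku_j$, and its variance is at most $(u_j^*R_ku_j)^2/T_e$. It reaches $1+\lambda$ with probability at least $1/2$ if $j=k$, and at most $L^{-2}$ otherwise. Under the actual law, the largest statistic therefore identifies $k$ with probability at least $1/2-1/L-1/4\ge1/8$.

The relative entropy of $T$ snapshots of $R_k$ with respect to white noise is

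$$T(\lambda-\log(1+\lambda))\le T\lambda\le\sqrt{8T\log L}.$$

Fano's inequality gives $(\log L)/8\le\sqrt{8T\log L}+\log2$. Hence $T\ge c\log L$. ∎
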